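# Admissibility of Least Squares and the Price of Ridge Shrinkage under Gross-Error Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust ridge estimators rest on the premise that shrinkage, which improves on least squares in clean data, remains an improvement under contamination. This paper shows that a uniform improvement is often impossible. In the Gaussian linear model with fixed design, if each error may be contaminated with probability $\delta>0$ by its own arbitrary density, least squares is admissible in every dimension. For random designs and symmetric errors with finite Fisher information, no function of an unbiased equivariant estimator with finite variance improves on it throughout a contamination neighborhood.

Worst-case risk is then studied for smooth bounded-influence generalized *M*-estimators. The design is elliptical, the coefficients and $\delta$ are of order $n^{-1/2}$, and the clean law is locally restricted only by the estimating equation. For prediction loss, the unpenalized estimator is the asymptotically unique minimax estimator in every dimension $p$. For coefficient mean squared error, it can be improved if and only if $p-d\ge3$, where $d$ is the multiplicity of the smallest design eigenvalue. For either loss, no data-driven ridge constant with a first-order effect is minimax. The exact trade-off between maximum prediction risk and risk at the shrinkage target is obtained as $p\to\infty$. It shows that $\sqrt n$ expected outliers remove every cost-free first-order gain at the target.

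**Keywords:** admissibility; gross-error model; *M*-estimation; minimax risk; multicollinearity; ridge regression; Stein effect

## 1. Introduction

Multicollinearity is usually treated by shrinkage and contamination by bounded scores. Junaid et al. [1] combine the two in a penalized generalized *M*-estimator with a data-driven ridge constant. They report large gains in mean squared error, and they also report that the advantage disappears when the coefficient vector is reoriented. This raises the question of whether any rule for shrinking a robust fit can be safe for all coefficient vectors.

Without contamination the answer is often yes. Hoerl and Kennard [2] showed that some positive ridge constant always improves on ordinary least squares (OLS). Stein [3] and James and Stein [4] showed that a data-driven improvement exists when $p\ge3$. This effect extends to general location families [5] and holds uniformly over elliptically symmetric laws [6]. Minimax adaptive ridge rules exist under eigenvalue conditions [7,8]. Shrinkage has also been applied to *M*-estimators [9,10], with risk comparisons that take the initial estimator to be centered at the true coefficients. Gross errors [11] violate that centering, and three questions arise.

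The first is whether the Stein effect survives in a contamination neighborhood. It is known to be absent in finite sample spaces [12], but that mechanism does not apply close to a Gaussian model.

The second concerns worst-case risk. The theory of shrinking neighborhoods [13] minimizes the maximum mean squared error over asymptotically linear estimators, a class that excludes adaptive shrinkage. Chao and Dobriban [14] prove that the sample mean is minimax under Wasserstein perturbations. Minimaxity alone does not exclude an improvement, as the clean Gaussian model shows.

The third is the cost of shrinkage when it is not free. Hodges and Lehmann [15] and Bickel [16] studied such trade-offs in uncontaminated models.

This paper answers the three questions as follows.

1. OLS is admissible among all estimators in the fixed-design Gaussian gross-error model with observation-specific contaminating densities (Theorem 1). An analogue holds for functions of any unbiased equivariant estimator with finite variance (Theorem 2).
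2. In the local asymptotic model of Section 4, with elliptical design, Stein's condition $p\ge3$ becomes $p-d\ge3$, where $d$ counts the directions of maximal bias (Theorem 3). Ridge shrinkage with a first-order effect is never minimax there (Theorem 4).
3. In the same model, the price of shrinkage under prediction loss is determined exactly as $p\to\infty$ (Theorem 5).

To my knowledge these results are new. The proof of Theorem 3 adapts the cutoff method of Brown [17] and Brown and Hwang [18], and its improved estimator has the form used by Berger [19]. Gaussian limits with a bounded bias are familiar from [13,20].

Section 2 fixes the model, Section 3 gives the finite-sample results, Section 4 treats worst-case asymptotic risk, and Section 5 concludes.

## 2. Model and Contamination Framework

The central model is
$$y_i=x_i^\top\beta+\varepsilon_i,\qquad i=1,\dots,n,\qquad \beta\in\mathbb R^p. \tag{1}$$
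The design is fixed in Theorem 1. The other theorems use the following assumption.

**Assumption 1.** *The pairs $z_i=(x_i,y_i)$ are independent with common law $P_\beta$. The matrix $\Sigma=\mathbb E xx^\top$ is finite and nonsingular. The error is independent of $x$ and has a symmetric density $f$ with finite Fisher information.*

The gross-error neighborhood of a law $P$ consists of the laws
$$(1-\delta)P+\delta H, \tag{2}$$
where $H$ is arbitrary, so both vertical outliers and leverage points are allowed. The design is called elliptical if the law of $\Sigma^{-1/2}x$ is orthogonally invariant.

The Euclidean norm is $|\cdot|$. The loss is $\|\hat\beta-\beta\|_W^2$, where $\|v\|_W^2=v^\top Wv$ and $W$ is positive definite. The choice $W=I_p$ gives the *coefficient loss* used in [1], and $W=\Sigma$ gives the *prediction loss*.

## 3. Finite-Sample Results

### 3.1. A Proper Prior for a Location Problem

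An unbiased location estimator is not a posterior mean under any proper prior, apart from degenerate cases. The proof of the next lemma shows that it becomes one when a nuisance parameter can bias it slightly in every direction.

**Lemma 1.** *Let $b_0,\dots,b_p$ be the vertices of a simplex with $0$ in its interior, and let $L<\infty$. There are $a,c>0$, depending only on the simplex and $L$, with the following property. If $\nu_j$ is a law on $\mathbb R^p$ with mean $b_j$ and $\int|e|^2\nu_j(de)\le L$, then every Borel map $u:\mathbb R^p\to\mathbb R^p$ satisfies*
$$\max_j\sup_\beta\int\big\{\|u(\beta+e)-\beta\|_W^2-\|e\|_W^2\big\}\nu_j(de)\ \ge\ c\int\|u(t)-t\|_W^2\,\exp(-a|t|)\,dt. \tag{3}$$

**Proof.** Finite signed measures form a commutative ring under convolution. Consider the $p\times(p+1)$ matrix over this ring with entries $\tau_{ij}(de)=e_i\nu_j(de)$. Let $\alpha_j$ be $(-1)^j$ times the determinant obtained by deleting column $j$. Expanding a determinant with a repeated row gives
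$$\sum_{j=0}^p\tau_{ij}*\alpha_j=0,\qquad i=1,\dots,p. \tag{4}$$

Total mass is a ring homomorphism. The masses $c_j=\alpha_j(\mathbb R^p)$ are therefore the signed minors of $(b_0,\dots,b_p)$, which form a nonzero multiple of the barycentric coordinates of $0$. After multiplying all the $\alpha_j$ by one constant, we may assume $c_j\ge4$.

Each $|\tau_{ij}|$ has mass at most $\sqrt L$ and first absolute moment at most $L$. Hence the mass and first absolute moment of $\Lambda=\sum_j|\alpha_j|$ are bounded in terms of the simplex and $L$. We can thus choose $s$ and $a$, depending only on these, such that the restriction $\Lambda_s$ of $\Lambda$ to $\{|e|>s\}$ has mass at most $1/2$, and $\{\exp(as)-1\}\Lambda(\mathbb R^p)\le1$. Define
$$\pi=\sum_{k\ge0}\Lambda_s^{*k}*\exp(-a|\cdot|).$$
Then $\pi\ge\exp(-a|\cdot|)$, $\int\pi\le2\int\exp(-a|t|)\,dt$ and $\Lambda_s*\pi\le\pi$. Moreover, $\log\pi$ is $a$-Lipschitz. Splitting the convolution at $|e|=s$ gives
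$$\pi_j:=\alpha_j*\pi\ \ge\ (c_j-\tfrac12)\pi-\pi-\Lambda_s*\pi\ \ge\ \pi .$$

Give $(j,\beta,e)$ the probability law $N^{-1}\pi_j(\beta)\,d\beta\,\nu_j(de)$, where $N=\sum_j\int\pi_j$, and put $t=\beta+e$. By Equation (4), $\sum_j\tau_{ij}*\pi_j=0$ for every $i$, which says that $\mathbb E(e\mid t)=0$.

If the left side of Equation (3) is finite, then $u(t)-t$ is square integrable. The average of the integrand under this law is then $\mathbb E\|u(t)-t\|_W^2$. By Jensen's inequality the density of $t$ is at least $N^{-1}\exp(-a\sqrt L-a|t|)$, and Equation (3) follows. □

### 3.2. Least Squares

**Theorem 1** (Admissibility in every dimension)**.** *Let $X$ be a fixed $n\times p$ design of rank $p$, and fix $\sigma>0$ and $0<\delta<1$. Let the errors in Equation (1) be independent with laws $(1-\delta)\mathcal N(0,\sigma^2)+\delta H_i$, where $H_1,\dots,H_n$ range over the laws with a density and finite variance. If an estimator satisfies*
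$$\mathbb E\|\hat\beta-\beta\|_W^2\le\mathbb E\|\hat\beta_{\rm OLS}-\beta\|_W^2\qquad\text{for all }\beta,H_1,\dots,H_n,$$
*then $\hat\beta=\hat\beta_{\rm OLS}$ for almost every $y$. In particular, OLS is admissible.*

**Proof.** Choose $\sigma<\sigma_1<\sigma/(1-\delta)$. The ratio of the $\mathcal N(t,\sigma_1^2)$ density to the $\mathcal N(0,\sigma^2)$ density has infimum
$$(\sigma/\sigma_1)\exp\{-t^2/(2\sigma_1^2-2\sigma^2)\},$$
which exceeds $1-\delta$ for small $|t|$. Thus the error laws $\mathcal N(x_i^\top b,\sigma_1^2)$ are permitted for all $b$ in some ball about $0$.

In this submodel $y\sim\mathcal N(X(\beta+b),\sigma_1^2I_n)$, and $T=\hat\beta_{\rm OLS}$ is sufficient. Put $u(T)=\mathbb E(\hat\beta\mid T)$. The risk of $\hat\beta$ equals the risk of $u(T)$ plus $\mathbb E\|\hat\beta-u(T)\|_W^2$.

Apply Lemma 1 to a small simplex, with $\nu_j=\mathcal N(b_j,\sigma_1^2(X^\top X)^{-1})$. It gives $u(t)=t$ almost everywhere. The risk decomposition then forces $\hat\beta=T$ almost surely. □

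### 3.3. Shrinkage of an Equivariant Estimator

An estimator is regression equivariant if $T(X,y+Xb)=T(X,y)+b$, and affine equivariant if $T(XD,y)=D^{-1}T(X,y)$ for nonsingular $D$. These identities are required for designs of full rank, which is assumed to hold almost surely.

**Theorem 2** (No safe function of an equivariant fit)**.** *Let Assumption 1 hold, let $T$ be regression equivariant, and let $u$ be a Borel map.*

*(a) Suppose that $T$ is unbiased with finite variance under $P_0$, and let $\delta>0$. If the risk of $u(T)$ is at most that of $T$ for every $\beta$ and every law $(1-\delta)P_\beta+\delta H$, then $u(t)=t$ almost everywhere.*

*(b) Suppose that the design is elliptical, $T$ is affine equivariant, and $W=\Sigma$. Let contamination replace a fixed number of observations by arbitrary points, independently of the rest. Assume that the maximum risk $M_n$ of $T$ is finite and exceeds the supremum of $\mathbb E\|T-\mathbb ET\|_\Sigma^2$. Then, for some $a,c>0$ not depending on $u$, the maximum risk of $u(T)$ over $\beta$ and the contamination is at least*
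$$M_n+c\int\|u(t)-t\|_\Sigma^2\exp(-a|t|)\,dt .$$

**Proof.** (a) The central model is differentiable in quadratic mean at $0$, with score $\ell(z)=-xf'(y)/f(y)$. Let $p_\beta$ be the sample density. By equivariance, $T\sqrt{p_\beta}$ is bounded in $L^2$ near $\beta=0$, so it converges weakly to $T\sqrt{p_0}$. We may therefore differentiate
$$\beta=\int T(\sqrt{p_\beta}+\sqrt{p_0})(\sqrt{p_\beta}-\sqrt{p_0})$$
at $0$. This gives $\mathbb E_0\varphi\ell^\top=I_p$, where $\varphi(z)=\sum_i\mathbb E_0(T\mid z_i=z)$ has mean zero.

No nontrivial linear combination of the components of $\varphi$ can therefore vanish almost surely. Hence there are mean-zero functions $h_1,\dots,h_p$, bounded by one, such that the vectors $\mathbb E_0\varphi h_j$ form a basis.

For $0<s\le\delta$, the law $(1\pm sh_j)P_0$ has the form of Equation (2). Under it, $T$ has finite variance and bias $\pm s\,\mathbb E_0\varphi h_j+O(s^2)$. For small $s$, the convex hull of these $2p$ biases contains $0$ in its interior. Suitable mixtures of the corresponding laws of $T$ are then laws $\nu_0,\dots,\nu_p$ as in Lemma 1.

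By equivariance, the same laws of $T-\beta$ occur at every $\beta$. The assumed risk inequality is preserved by mixing, so the left side of Equation (3) is at most zero.

(b) Take $\Sigma=I_p$. By assumption there is $b_*>0$ such that, for all small $\epsilon>0$, some contamination gives risk at least $M_n-\epsilon$ and a bias of norm at least $b_*$. An orthogonal transformation of the outlying regressors transforms the law of $T-\beta$ in the same way. Finite mixtures of these laws attain any prescribed mean in the ball of radius $b_*$, with unchanged second moment. Apply Lemma 1 to a fixed simplex in this ball with $L=M_n$, and let $\epsilon\downarrow0$. □

**Remark 1** (Scope of Theorem 2)**.** The map $u$ may involve $n$, $\delta$, $\Sigma$ and $f$, but it uses the data only through $T$. The assumption in (b) says that the worst case is not a pure variance effect, and it is not verified here for particular estimators. Section 4 needs neither restriction, at the cost of passing to a limit and enlarging the clean model.

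## 4. Worst-Case Risk of Generalized *M*-Estimators

### 4.1. Definition

Consider the score $\Psi(z,b)=x\,\psi(x,y-x^\top b)$.

**Assumption 2.** *The function $\psi$ is continuous. In its second argument it is odd and has a bounded continuous derivative $\psi'$. The quantity $\sup_t|x\,\psi(x,t)|$ is bounded and tends to zero as $|x|\to\infty$. The law $P_0$ has full support and $\mathbb E|x|^4<\infty$. The matrices $A=\mathbb E_0\psi'(x,y)xx^\top$ and $\mathbb E_0\Psi(z,0)\Psi(z,0)^\top$ are nonsingular.*

Assumptions 1 and 2 hold throughout this section. The score of [1], with fixed tuning and attenuation exponent $1.5$, satisfies the conditions on $\psi$. Put
$$\mathrm{IF}(z)=A^{-1}\Psi(z,0),\qquad V=\mathbb E_0\,\mathrm{IF}\,\mathrm{IF}^\top,\qquad S_n=n^{-1/2}\sum_i\mathrm{IF}(z_i).$$
Let $K$ be the closed convex hull of the range of $\mathrm{IF}$. It is compact and symmetric, with nonempty interior.

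Take $\beta=\theta/\sqrt n$ and $\delta=\delta_0/\sqrt n$ with $\delta_0>0$, so that signal, bias and standard error have the same order. A *clean law* is any $P$ satisfying
$$\mathbb E_P\Psi(z,\theta/\sqrt n)=0,\qquad d_{\rm TV}(P,P_0)\le n^{-1/4},\qquad \mathbb E_P|x|^4\le2\mathbb E_0|x|^4. \tag{5}$$
These are the nearby laws at which the estimating equation is unbiased. They include $P_{\theta/\sqrt n}$ for large $n$. Let $\mathcal U_n(\theta)$ be the union of their neighborhoods (2). With the usual truncation [13], the worst-case risk of an arbitrary estimator sequence is
$$R(\theta)=\lim_{L\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal U_n(\theta)}\mathbb E_F\min\{L,\|\sqrt n\hat\beta_n-\theta\|_W^2\}. \tag{6}$$

### 4.2. Reduction to a Gaussian Experiment

In the limit experiment one observes
$$Y\sim\mathcal N(\mu,V),\qquad \mu=\theta+b,\qquad b\in\delta_0K. \tag{7}$$
A possibly randomized rule $U$ has risk $R(\theta;U)=\sup_b\mathbb E_{\theta+b}\|U-\theta\|_W^2$. The rule $U=Y$ has constant risk
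$$M=V_*+B_*,\qquad V_*=\operatorname{tr}(WV),\qquad B_*=\max_{b\in\delta_0K}\|b\|_W^2 .$$

**Proposition 1.** *(a) Suppose that $R(0)<\infty$. Under $P_0$, every subsequence of $(\sqrt n\hat\beta_n,S_n)$ has a further subsequence converging in law to some $(U,Y)$. The conditional law of $U$ given $Y$ is a rule with $R(\theta;U)\le R(\theta)$ for all $\theta$.*

*(b) If $u$ is continuous almost everywhere, then $u(S_n)/\sqrt n$ has risk $R(\theta)=R(\theta;u(Y))$. This remains true if $P_{\theta/\sqrt n}$ is the only clean law allowed.*

*(c) Along any sequence in $\mathcal U_n(\theta)$, every consistent root $T_n$ of $\sum_i\Psi(z_i,b)=0$ satisfies $\sqrt nT_n=S_n+o_P(1)$.*

**Proof.** (a) Finiteness of $R(0)$ gives tightness. Define
$$F_{n,\mu}=(1+n^{-1/2}\mu^\top V^{-1}\mathrm{IF})P_0 .$$
We first show that $F_{n,\mu}\in\mathcal U_n(\theta)$ for large $n$ whenever $b=\mu-\theta$ is interior to $\delta_0K$.

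By continuity and full support, the means $\mathbb E_H\mathrm{IF}$ of laws with bounded density $dH/dP_0$ form a dense convex subset of $K$. Choose such laws $H_0,\dots,H_p$ whose means span a simplex with $b/\delta_0$ in its interior. Dominated convergence gives
$$\sqrt nA^{-1}\mathbb E_{F_{n,\mu}}\Psi(z,\theta/\sqrt n)\to b,\qquad A^{-1}\mathbb E_{H_j}\Psi(z,\theta/\sqrt n)\to\mathbb E_{H_j}\mathrm{IF}.$$
For large $n$, some mixture $H$ of the $H_j$ therefore satisfies $\delta\,\mathbb E_H\Psi(z,\theta/\sqrt n)=\mathbb E_{F_{n,\mu}}\Psi(z,\theta/\sqrt n)$. The law $(F_{n,\mu}-\delta H)/(1-\delta)$ has $P_0$-density $1+O(n^{-1/2})$ uniformly, and it satisfies Equation (5). This proves the claim.

The log-likelihood ratio of $F_{n,\mu}^n$ to $P_0^n$ is $\mu^\top V^{-1}S_n-\mu^\top V^{-1}\mu/2+o_P(1)$. By Le Cam's third lemma ([21], Theorem 6.6), the limit under $F_{n,\mu}$ has $Y\sim\mathcal N(\mu,V)$ and the same conditional law of $U$. Hence $\mathbb E_\mu\|U-\theta\|_W^2\le R(\theta)$. Fatou's lemma extends this to boundary points $b$.

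(b) The matrix $D(z,b)=-\partial_b\Psi(z,b)$ is continuous in $b$ and bounded by $C|x|^2$. Along clean laws $P_n$, Equation (5) makes $|x|^2$ uniformly integrable, so
$$\mathbb E_{P_n}D(z,0)\to A,\qquad \lim_{s\downarrow0}\limsup_n\mathbb E_{P_n}\sup_{|b|\le s}\|D(z,b)-D(z,0)\|=0. \tag{8}$$
Under $(1-\delta)P_n+\delta H_n$, the mean of $S_n$ is consequently $\theta+b_n+o(1)$, where $b_n=\delta_0\mathbb E_{H_n}\mathrm{IF}\in\delta_0K$. Its summands are bounded and its covariance tends to $V$. Thus $S_n-\theta-b_n$ converges in law to $\mathcal N(0,V)$.

Passing to convergent subsequences of $b_n$ gives $R(\theta)\le R(\theta;u(Y))$. Equality holds because every point of $\delta_0K$ is a limit of such $b_n$ with $P_n=P_{\theta/\sqrt n}$.

(c) Assumption 2 implies $\sup_z|\Psi(z,b)-\Psi(z,0)|\to0$ as $b\to0$. The $O_P(\sqrt n)$ contaminated terms therefore change by $o_P(\sqrt n)$ in total between $0$ and $T_n$. Apply Equation (8) and the weak law of large numbers to the clean terms. The estimating equation becomes $0=AS_n-\{A+o_P(1)\}\sqrt nT_n+o_P(1)$. □

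The unpenalized generalized *M*-estimator thus has $R(\theta)\equiv M$.

The *elliptical case* means that the design is elliptical and $\psi$ depends on $x$ only through $x^\top\Sigma^{-1}x$. Then $A$ is proportional to $\Sigma$, $V$ is proportional to $\Sigma^{-1}$, and $K=\{b:b^\top V^{-1}b\le\gamma^2\}$. Here $\gamma$ is the self-standardized gross-error sensitivity [22], and
$$\gamma^2=\sup_z\mathrm{IF}^\top V^{-1}\mathrm{IF}\ \ge\ \mathbb E_0\,\mathrm{IF}^\top V^{-1}\mathrm{IF}=p .$$

Let $\lambda_1\le\dots\le\lambda_p$ be the eigenvalues of $\Sigma$. *Canonical coordinates* are its eigencoordinates, rescaled so that $V=I_p$. In them the bias set is the ball of radius
$$r=\delta_0\gamma\ge\delta_0\sqrt p. \tag{9}$$
The loss matrix is $\operatorname{diag}(w_j)$, with $w_j\propto1/\lambda_j$ for coefficient loss and $w_j$ constant for prediction loss.

### 4.3. The Critical Dimension

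Let $d$ be the dimension of the span of the points of $K$ that maximize $\|b\|_W$.

**Theorem 3** (Critical dimension)**.** *Every estimator sequence has $\sup_\theta R(\theta)\ge M$.*

*(a) If $p-d\le2$ and $R(\theta)\le M$ for all $\theta$, then $\sqrt n\hat\beta_n-S_n\to0$ in $P_0$-probability, and $R\equiv M$.*

*(b) In the elliptical case, if $p-d\ge3$, some estimator has $R(\theta)<M$ for all $\theta$.*

**Proof.** By Proposition 1 it suffices to work in Equation (7). Take $V=I_p$, and write $Z=Y-\mu$ and $g=U-Y$.

Let $b\in\delta_0K$ attain $B_*$. The average of the risks at $\theta=\mu\pm b$ is $\mathbb E_\mu\|U-\mu\|_W^2+B_*$. The first claim follows from the classical minimaxity of $Y$ for $\mu$.

(a) Put $F(\mu)=W\mathbb E_\mu g$ and $Q(\mu)=\mathbb E_\mu\|g\|_W^2$. The risk bound makes $Q$ bounded. Also $F$ is smooth, $|F|^2\le\|W\|Q$, and $\mathbb E_\mu Z^\top Wg=\operatorname{div}F$. For a maximizing $b$ and $\theta=\mu-b$,
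$$\mathbb E_\mu\|U-\theta\|_W^2=M+2b^\top F+2\operatorname{div}F+Q .$$
Let $\Pi$ be the orthogonal projection onto the span of the maximizers. They form a symmetric set, so for some $c>0$,
$$2c|\Pi F|+2\operatorname{div}F+Q\le0\qquad\text{on }\mathbb R^p. \tag{10}$$

Put $\omega(\mu)=\exp(-c|\Pi\mu|)$, and let $\xi\ge0$ be Lipschitz with compact support. Multiply Equation (10) by $\xi^2\omega$ and integrate by parts. Since $|\nabla\omega^\top F|\le c\,\omega|\Pi F|$, the first term absorbs the derivative of $\omega$. What remains is $\int\xi^2\omega Q\le4\int\omega\,\xi|\nabla\xi||F|$. The Cauchy–Schwarz inequality yields
$$\int\xi^2\omega Q\le16\|W\|\int\omega|\nabla\xi|^2 .$$

Take $\xi=\min\{1,\log_+(N/|\mu|)/\log N\}$. For $s\ge1$ we have $\int_{|\mu|\le s}\omega\le Cs^{p-d}\le Cs^2$. Summing over dyadic shells bounds the right side by $C/\log N$, which tends to zero. Hence $Q=0$ almost everywhere, and $U=Y$ almost surely.

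(b) Rotate so that $W$ is diagonal with $w_1=\dots=w_d>w_j$ for $j>d$, and put $q=p-d$. Set $g_j=0$ for $j\le d$. For $j>d$, set
$$g_j(y)=-\frac{(q-2)y_j}{w_jJ(y)},\qquad J(y)=\sum_{i>d}\frac{w_1y_i^2}{w_i(w_1-w_i)} .$$
Completing the square gives $w_j(b_j+g_j)^2\le w_1b_j^2+w_1w_jg_j^2/(w_1-w_j)$ for $j>d$. Thus $\|b+g\|_W^2\le B_*+(q-2)^2/J$.

Gaussian integration by parts gives $\mathbb E_\mu Z^\top Wg=-(q-2)^2\mathbb E_\mu J^{-1}$. Consequently,
$$R(\theta;Y+g)\le M-(q-2)^2\min_{|b|\le r}\mathbb E_{\theta+b}J^{-1}<M.\qquad\square$$

**Corollary 1.** *In the elliptical case, the unpenalized estimator is the unique minimax estimator for prediction loss in every dimension, in the sense of Theorem 3(a). For coefficient loss this holds if and only if at most two eigenvalues of $\Sigma$, counted with multiplicity, exceed $\lambda_1$.*

The simulation in [1] uses the customary positively equicorrelated Gaussian design, for which exactly one eigenvalue exceeds $\lambda_1$. For that design, no estimator uniformly improves the risk (6) of the unpenalized fit under either loss, however large $p$ or the correlation is.

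### 4.4. Selection of the Shrinkage Parameter

The improvement in Theorem 3(b) leaves the most collinear direction unshrunk, whereas ridge regression shrinks that direction the most. Call an estimator *ridge-type* if, in canonical coordinates and under $P_0$,
$$(\sqrt n\hat\beta_n)_j=(1-\kappa_{nj})S_{nj}+o_P(1),\qquad0\le\kappa_{nj}\le\kappa_{n1}\le1, \tag{11}$$
where the $\kappa_{nj}$ are arbitrary statistics.

Suppose that $A$ is positive definite. By the expansion in Proposition 1(c), a consistent root of the penalized equation $\sum_i\Psi(z_i,b)=\hat kb$ satisfies
$$\sqrt n\hat\beta_n=(A+\hat kI_p/n)^{-1}AS_n+o_P(1).$$
It is therefore ridge-type for every data-dependent $\hat k\ge0$, including cross-validated choices.

**Theorem 4** (Ridge shrinkage is not minimax)**.** *Consider a ridge-type estimator in the elliptical case, with coefficient or prediction loss.*

*(a) Unless $\kappa_{n1}\to0$ in $P_0$-probability, $\sup_\theta R(\theta)>M$.*

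*(b) If $B_*\ge V_*$, then*
$$\sup_\theta R(\theta)-M\ \ge\ \frac{B_*-V_*}{B_*+V_*}\,\{M-R(0)\}-\frac{3M}{r}. \tag{12}$$

**Proof.** In Proposition 1(a), pass to a subsequence along which $\kappa_n$ converges jointly with $S_n$. The limiting rule is $U_j=(1-\kappa_j)Y_j$, where the conditional law of $\kappa$ given $Y$ does not depend on $\mu$. Let $e_1$ be the first coordinate vector.

(a) Suppose that $R\le M$. Fix $\mu_1=s$ and $b=-re_1$, so that $\theta_1=s+r$. Expanding the loss and dropping the terms in $\kappa_j^2$ gives
$$\sum_jw_j\,\mathbb E\,\kappa_jY_j(\theta_j-Y_j)\le0 .$$
Average over independent $\theta_2,\dots,\theta_p$ with density proportional to $(1+t^2)^{-2}$. For $j\ge2$, the marginal density $m$ of $Y_j$ satisfies $m(y)\ge c(1+|y|)^{-4}$ and $|m'(y)|\le C(1+|y|)^{-5}$. Hence $Y_j\mathbb E(\theta_j-Y_j\mid Y)=Y_jm'(Y_j)/m(Y_j)$ is bounded. Since $0\le\kappa_j\le\kappa_1$,
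$$\mathbb E\,\kappa_1\{Y_1(s+r-Y_1)-C\}\le0\qquad\text{for all }s. \tag{13}$$

The function $h(y)=\mathbb E(\kappa_1\mid Y_1=y)\in[0,1]$ does not depend on $s$. Suppose it is not almost everywhere zero. After reflecting the first coordinate if necessary, it is positive on a subset of $(0,\infty)$ of positive measure. Put
$$L(s)=\int h(y)\exp(sy-y^2/2)\,dy,\qquad l=L'/L .$$
The function $l$ is nondecreasing and eventually exceeds some $l_0>0$. Equation (13) reads $L''\ge(s+r)L'-CL$, or
$$l'\ge l\,(s+r-l)-C .$$
If $l_0\le l\le s+r/2$, concavity in $l$ bounds the right side below by
$$\min\{l_0(s+r-l_0),\ (s+r/2)r/2\}-C,$$
which exceeds $2$ for large $s$. Thus, for large $s$, the function $l(s)-s-r/2$ has derivative at least $1$ wherever it is nonpositive. It is therefore eventually positive.

It follows that $\log L(s)\ge s^2/2+rs/2-O(1)$, which contradicts $L(s)\le\sqrt{2\pi}\exp(s^2/2)$. Hence $h=0$. Since $Y$ has a positive density, $\kappa_1=0$ almost surely in every subsequential limit.

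(b) Take $\mu=re_1$, which is compatible with both $\theta=0$ and $\theta=2\mu$. The gain $G=M-\mathbb E_\mu\|U\|_W^2$ satisfies
$$M-R(0)\le G\le2\,\mathbb E\,\kappa_1\|Y\|_W^2 .$$
Using $B_*=w_1r^2$,
$$\mathbb E_\mu\|U-2\mu\|_W^2-M=4w_1r\,\mathbb E\,\kappa_1Y_1-G\ \ge\ \Big(\frac{2B_*}{M}-1\Big)G+4\,\mathbb E\,\kappa_1\Delta,$$
where
$$\Delta=w_1rY_1-\frac{B_*}{M}\|Y\|_W^2=w_1r\Big(1-\frac{2B_*}{M}\Big)Z_1-\frac{B_*}{M}\sum_jw_j(Z_j^2-1).$$
This variable has mean zero and variance at most $2w_1M\le2M^2/r^2$. Hence $4\,\mathbb E\,\kappa_1\Delta\ge-2\,\mathbb E|\Delta|\ge-3M/r$. □

For coefficient loss, Equation (9) gives $B_*/V_*\ge\delta_0^2\,p/\sum_j(\lambda_1/\lambda_j)$. When a few near-dependencies dominate among many regressors, this ratio is large. Equation (12) then says that a gain at the target costs almost the same amount in maximum risk, up to the remainder $3M/r$.

### 4.5. The Exact Price in High Dimension

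Consider the elliptical case with prediction loss, normalized as $W=V^{-1}$, so that $M=p+r^2$. Define
$$\Gamma_p(\eta)=\inf\{R(0):\ \sup_\theta R(\theta)\le M+p\eta\},$$
where the infimum is over all estimator sequences.

**Theorem 5** (Price of shrinkage)**.** *If $p\to\infty$ and $r/\sqrt p\to\rho\in(0,\infty)$, then for every $\eta>0$,*
$$\frac{\Gamma_p(\eta)}p\ \to\ \frac{\Big[2\rho^2-\sqrt{(1-\rho^2)^2+\eta(1+\rho^2)}\Big]_+^2}{1+\rho^2}. \tag{14}$$

**Proof.** By Proposition 1 it suffices to prove the lower bound for randomized rules and to attain it with continuous rules.

*Lower bound.* Let $\mu$ be uniform on the sphere of radius $r$. Given $Y$, the cosine $c$ of the angle between $\mu$ and $Y$ has density proportional to $\exp(r|Y|c)(1-c^2)^{(p-3)/2}$. Integration by parts gives
$$r|Y|\,\mathbb E(1-c^2\mid Y)=(p-1)\mathbb E(c\mid Y).$$
With $\alpha=\{\mathbb E(c\mid Y)\}^2$, this implies $\alpha/(1-\alpha)^2\le r^2|Y|^2/(p-1)^2$, a form of the Bessel ratio bound in [23]. The left side is convex and increasing in $\alpha$, and $\mathbb E|Y|^2=p+r^2$. Jensen's inequality gives $\mathbb E\alpha\le\rho^2/(1+\rho^2)+o(1)$. Thus
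$$\mathbb E|\mathbb E(\mu\mid Y)|^2=r^2\mathbb E\alpha\le p\,m_p^2,\qquad m_p\to\rho^2/\sqrt{1+\rho^2}.$$

Write $\mathbb E|U|^2=pv^2$ with $v\ge0$. Taking $\theta=0$ gives $pv^2\le R(0)$. Taking $\theta=2\mu$ and using the Cauchy–Schwarz inequality gives
$$1+r^2/p+\eta\ \ge\ \mathbb E|U-2\mu|^2/p\ \ge\ v^2-4vm_p+4r^2/p .$$
Hence $(v-2m_p)^2\le(1-\rho^2)^2/(1+\rho^2)+\eta+o(1)$, which is the required lower bound.

*Upper bound.* Fix $0<\eta'<\eta$. For $s\ge0$, let $t(s)$ be the smaller of $1$ and the positive root of
$$t^2(1+s^2)+2t(\rho s-1)=\eta' .$$
The function $t$ is continuous and nonincreasing. The product $(1+s)t(s)$ has a finite limit at infinity, so it is bounded and uniformly continuous. Use the rule
$$U=\{1-t(\hat s)\}Y,\qquad \hat s=(|Y|^2/p-1)_+^{1/2}.$$

Put $s=|\mu|/\sqrt p$. Since $\hat s^2-s^2=O_P((1+s)/\sqrt p)$, we have $\hat s-s\to0$ in probability uniformly in $\mu$. It follows that $(1+s)\{t(\hat s)-t(s)\}\to0$, and hence $\{t(\hat s)-t(s)\}|Y|/\sqrt p\to0$, in the same sense. The last quantity is bounded by $C(1+|Z|/\sqrt p)$, so it also converges in $L^2$ uniformly. Therefore, uniformly in $\theta$ and $b$,
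$$\mathbb E|U-\theta|^2/p=|b-t(s)\mu|^2/p+\{1-t(s)\}^2+o(1).$$

The right side is at most
$$\{\rho+st(s)\}^2+\{1-t(s)\}^2+o(1)\le1+\rho^2+\eta'+o(1),$$
so the constraint holds for large $p$. At $\theta=0$ we have $\mu=b$ and $s\le\rho+o(1)$. The normalized risk there is at most $\{1-t(\rho)\}^2(1+\rho^2)+o(1)$. This is Equation (14) with $\eta'$ in place of $\eta$. Let $\eta'\uparrow\eta$. □

Letting $\eta\downarrow0$ in Equation (14) gives the smallest fraction $R(0)/M$ available at no first-order cost in maximum risk:
$$0\ \ \text{if }\rho^2\le\tfrac13,\qquad\Big(\frac{3\rho^2-1}{1+\rho^2}\Big)^2\ \ \text{if }\tfrac13\le\rho^2\le1,\qquad1\ \ \text{if }\rho^2\ge1 .$$
By Equation (9), the last regime holds for every score considered here once $\delta_0\ge1$, that is, once $\sqrt n$ outliers are expected. For $\rho<1$, the cost established in Theorem 3 is positive at each $p$ but can be made $o(p)$.

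**Remark 2** (Scope of Theorems 3–5)**.** The statements about all estimators use the clean class (5). If the clean law is known to be exactly $P_{\theta/\sqrt n}$, Proposition 1(b) gives the same conclusions within the class of almost everywhere continuous functions of $S_n$. Rules that exploit further features of a known error law are then not covered. In Theorem 5, the limit $n\to\infty$ precedes $p\to\infty$.

## 5. Conclusions

Shrinkage trades variance against bias, and contamination supplies a bias of unknown direction. Far from the target, the cross term between the two biases is linear in the amount of shrinkage, whereas Stein's gain is quadratic. This restores the admissibility of least squares in the Gaussian gross-error model of Theorem 1. In the local elliptical model, it raises the critical dimension by the number of directions of maximal bias and rules out minimax ridge shrinkage.

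Robust ridge estimators can still be valuable when the coefficients are known to be small or favorably oriented. In the local model, however, that benefit is paid for in worst-case risk, whichever method selects the ridge constant. The worst-case problem for all estimators under an exactly known central law remains open.
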